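# A Sharp Memory Threshold for Identifying Generic Sequential Label Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision estimates the accuracy of noisy sources without ground truth. For sequences, existing guarantees rest on exact conditional independencies among votes, which a source run over neighboring frames has no reason to satisfy. We determine how much dependence can be tolerated when there are none. In our model, labels are linked by a time-homogeneous finite-state chain with positive, invertible transitions. Votes also interact through an unknown potential that does not involve the labels. It may contain arbitrary terms of bounded order, together with terms of every order whose effect decays as $\rho^{\text{distance}}$.

Under a generic nondegeneracy condition, we prove that the label model is identifiable from arbitrarily long sequences **if and only if $\rho<\gamma$**, where $\gamma$ is the worst-case forgetting rate of the label posterior. One source suffices, and no prior or source dependency graph is needed. For connected compact classes of such models, with only decaying interactions and sequences of logarithmic length, error $\epsilon$ costs $\epsilon^{-2-\Theta(1/\log(\gamma/\rho))}$ sequences. Finally, in multi-resolution Ising models without external fields, a sufficiently persistent coarse label makes every resolution coupled to it identifiable, even resolutions that are unidentifiable alone.

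## 1 Introduction

Labeling video or sensor data frame by frame is costly, so practitioners write heuristics that vote on frames, windows and scenes. A *label model* turns these votes into probabilistic training labels. Its parameters must be estimated from the votes alone.

Sala et al. [1] introduced a framework, Dugong, for such multi-resolution sources, and identified sequential correlation as a central difficulty. Their guarantee requires two conditionally independent companions for each source, a list of these independencies, and a prior on the label sequence. Later triplet methods have similar requirements [2].

Consider a face detector used to find interviews in television footage. Its votes agree over long stretches because interviews are long, but also because the detector tends to repeat itself. The second effect weakens with distance and need not vanish at any lag. Can unlabeled data separate the two effects?

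We answer this for time-homogeneous chain label models in which, as in the Ising models of [1, 2], interactions between votes do not involve the labels. We assume a nondegeneracy condition that holds for almost all parameters. The answer compares the rate $\rho$ at which interactions between votes decay with the rate $\gamma$ at which the label posterior forgets a vote.

- **Threshold.** The label model is identifiable exactly when $\rho<\gamma$. Adding interactions of any fixed order, at any distance and of any strength, does not move the threshold (Theorem 1).
- **Sequence length.** Below the threshold, within a compact class of nondegenerate models, the distribution of $T$ votes determines the parameters to within $O((\rho/\gamma)^T)$. The base of this exponential is optimal (Theorem 2).
- **Sample size.** For such a class with only decaying interactions, we give an estimator using $\epsilon^{-2-O(1/\log(\gamma/\rho))}$ sequences, and a lower bound of the same form (Theorem 3).
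- **Multiple resolutions.** In zero-field Ising label models, coupling the frames to a slowly changing coarse label moves the threshold toward $1$ (Proposition 2).

## 2 Weak Supervision with Sequentially Correlated Sources

### 2.1 Problem Setup

- A sequence has $T$ elements, and we observe $n$ independent unlabeled sequences.
- Element $t$ has a hidden state $Y_t\in[k]$, with $k\ge2$. The state lists its labels at all resolutions.
- The sources output $\lambda_t\in\Lambda$, a finite set with at least two values. This may be one vote or a tuple of votes.
- We fix a reference value $0\in\Lambda$, such as abstention.

### 2.2 Label Model

A *model* $\theta=(A,D)$ consists of an invertible $k\times k$ matrix $A$ with positive entries and positive diagonal matrices $D(x)$, $x\in\Lambda$. The matrix $A$ links successive labels, and $D$ holds the accuracy weights. The joint distribution is

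$$
P(Y=y,\lambda=x)\ \propto\ e^{H(x)}\,\alpha(y_0)\prod_{t=1}^T A_{y_{t-1}y_t}D(x_t)_{y_ty_t}\ \beta(y_T). \tag{1}
$$

Here $y_0$ is an auxiliary initial state, $\alpha,\beta$ are unknown probability vectors, and $H:\Lambda^T\to\mathbb R$ is an unknown *source potential*. The parameters $\theta$ are shared across time, as in [1]. The potential need not be.

Write $M(x)=AD(x)$, and $M_w=M(w_1)\cdots M(w_\ell)$ for a word $w$. Then

$$
P(\lambda=x)\propto e^{H(x)}F(x),\qquad F(x)=\alpha^\top M_x\beta .
$$

The posterior $P(Y\mid\lambda)$ does not depend on $H$, so our target is $\theta$.

We normalize so that $D(0)=I$, $\det D(x)=1$ and $A\mathbf 1=\mathbf 1$. This loses nothing: absorb $D(0)$ into $A$, move scalars into $H$, and conjugate by the diagonal matrix of the Perron vector. Let $d(\theta,\theta')$ be the Euclidean distance, minimized over permutations of the states.

### 2.3 Two Memory Rates

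**Sources.** For $S\subseteq[T]$, choose two values at each site of $S$ and one value at every other site. This gives sequences $x^\omega$, $\omega\in\{0,1\}^S$. Write $|\Delta_Su|$ for the largest value of $|\sum_\omega(-1)^{|\omega|}u(x^\omega)|$ over all such choices.

For $0<\rho<1$, an integer $p\ge0$ and $K>0$, the class $\mathcal H(\rho,p,K)$ consists of the potentials $H=H_0+H_1$ such that:

- $H_0$ is any sum of functions of at most $p$ sites each;
- $|\Delta_{\{s,t\}}H_1|\le K\rho^{|s-t|}$ for all $s,t$, including $s=t$.

Even for $p=0$, the class imposes no conditional independence across time. For $p=2$ it also contains every Ising interaction on the complete graph of sites.

**Labels.** Let $\sigma_1\ge\sigma_2$ be the two largest singular values, and define

$$
m_\ell=\max_{|w|=\ell}\frac{\sigma_2(M_w)}{\sigma_1(M_w)},\qquad \gamma(\theta)=\lim_{\ell\to\infty}m_\ell^{1/\ell}.
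$$

The limit exists and lies in $(0,1)$ (Appendix B.2). It is the rate at which the posterior of the current label forgets the past, along the votes for which it forgets most slowly.

## 3 Separating Labels from Source Dependence

### 3.1 Accuracy Estimation Algorithm

We first explain the idea for one source, with $p=0$. Let $Y_t=\pm1$, $\lambda_t\in\{-1,0,1\}$, $A_{yy'}\propto e^{Jyy'}$ and $D(x)_{yy}=e^{\mu xy}$, with $J,\mu\neq0$. Let $I(x)$ be the conditional log odds ratio between two votes separated by the word $0^\ell x\,0^\ell$.

The labels contribute a term of order $|\tanh J|^{2\ell}$ to $I(x)$, while $H$ contributes $O(\rho^{2\ell})$. If $\rho<|\tanh J|$, the first term dominates, and a $2\times2$ computation gives

$$
I(1)/I(0)\longrightarrow 1/\cosh^2\mu .
$$

So the accuracy of a vote is revealed by how much it screens two distant votes from each other. With more states there is no such formula, and we show that these screening effects still determine the whole model.

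Define the seminorm

$$
\|u\|_\ell=\max\{|\Delta_Su| : |S|=p+2,\ \max S-\min S\ge \ell\}.
$$

It vanishes on $H_0$, so

$$
\|H\|_\ell\le 2^pK\rho^\ell\qquad\text{for } H\in\mathcal H(\rho,p,K). \tag{2}
$$

Our estimator fits the empirical log-probabilities in this seminorm. Below, $L$ is a constant depending only on $k$ and $p$, defined in Appendix B.4.

> **Algorithm 1: Label model estimation ($p=0$)**
>
> **Input:** $n$ vote sequences, a model class $\Theta$, a rate $\rho$, a scale $\ell$.
>
> 1. Set $m=2\ell+L$.
> 2. For each $w\in\Lambda^m$, let $\hat f(w)$ be the logarithm of the fraction of sequences beginning with $w\,0^m$.
> 3. Over a net of mesh $\rho^{2\ell}/m$ of triples $(\theta,\alpha,\beta)$ with $\theta\in\Theta$, minimize $\|\hat f-\log F\|_{2\ell}$ on $\Lambda^m$.
>
> **Output:** the minimizer $\hat\theta$.

**Assumptions.** A model is *nondegenerate* if:

1. the functions $x\mapsto D(x)_{yy}$ are distinct for distinct states $y$; and
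2. the matrices $M(x)$ generate a Zariski-dense subgroup of $\mathrm{PGL}_k(\mathbb C)$.

The second condition says that no nonzero homogeneous polynomial vanishes on the group they generate. It excludes, for example, two label sequences that never interact. Section 4 verifies both conditions for almost every model and for multi-resolution Ising models.

### 3.2 Theoretical Analysis: The Memory Threshold

Fix $\rho,p,K$. Two models are *confusable at length $T$* if, for some boundary vectors and some potentials in $\mathcal H(\rho,p,K)$, they give the same distribution on $\Lambda^T$.

**Theorem 1.** *Let $\theta$ be nondegenerate and let $p\ge0$.*

*(a) Suppose $\rho<\gamma(\theta)$. For every $K$ and every $k$-state model $\theta'$ with $d(\theta,\theta')>0$, the two models are confusable at only finitely many lengths.*

*(b) Suppose $\rho\ge\gamma(\theta)$. For every nondegenerate $\theta'$ with $\gamma(\theta')\le\rho$, there is a $K$ for which the two models are confusable at every length. Such $\theta'$ exist with almost any prescribed accuracy weights $D'$.*

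**Theorem 2.** *Let $\theta$ be nondegenerate with $\rho<\gamma(\theta)$, and fix $p,K$.*

*(a) Let $\Theta\ni\theta$ be a compact set of nondegenerate models. There are $C,T_0$ such that every $\theta'\in\Theta$ confusable with $\theta$ at a length $T\ge T_0$ satisfies $d(\theta,\theta')\le C(\rho/\gamma(\theta))^T$.*

*(b) For each $\bar\gamma>\gamma(\theta)$ there is $c>0$ such that every model with $d(\theta,\theta')\le c(\rho/\bar\gamma)^T$ is confusable with $\theta$ at length $T$.*

**Theorem 3.** *Let $p=0$ and fix $K$.*

*(a) Let $\Theta$ be a compact set of nondegenerate models and let $\rho<\gamma_*:=\inf_\Theta\gamma$. There are $C=C(\Theta,K)$ and $C'=C'(\Theta,K,\rho)$ such that, if $0<\epsilon<1/2$,*

$$
T\ge C'\log(1/\epsilon)\qquad\text{and}\qquad n\ge C'\epsilon^{-2-C/\log(\gamma_*/\rho)},
$$

*then Algorithm 1, with a suitable $\ell$, achieves $d(\hat\theta,\theta)\le\epsilon$ with probability at least $0.99$. This holds for all $\theta\in\Theta$, all boundary vectors and all $H\in\mathcal H(\rho,0,K)$. Given the net, the running time is polynomial in $n$.*

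*(b) Let $\theta$ be a model with $\gamma=\gamma(\theta)>\rho$, and let*

$$
q<2+\frac{2\log(1/\gamma)}{\log(\gamma/\rho)}.
$$

*There is $c>0$ such that, whenever $0<\epsilon=d(\theta,\theta')\le c$ and $nT\le c\epsilon^{-q}$, no estimator has error below $\epsilon/2$ with probability at least $2/3$ for both models, all boundary vectors and all potentials in $\mathcal H(\rho,0,K)$.*

**Interpreting the Theorems.** Suppose that $\Theta$ is also path-connected and contains two inequivalent models, and that $C'\log(1/\epsilon)\le T\le\epsilon^{-o(1)}$. Then Theorem 3 determines the minimax number of sequences as

$$
\epsilon^{-2-\Theta(1/\log(\gamma_*/\rho))}.
$$

The exponent tends to $2$ as $\rho\to0$, matching the $1/\sqrt n$ rate of [1]. It exceeds $2$ for every $\rho>0$, so that rate cannot be kept under any exponential tail of unknown dependence. It diverges at the threshold. The upper bound does not grow with $T$.

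**End Model Generalization.** Compute the posterior $\hat P$ from $\hat\theta$ with uniform boundary vectors. On a compact class there are $C$ and $\tau<1$ such that, after matching states, for every $x$ and $t$,

$$
\|\hat P(Y_t=\cdot\mid x)-P(Y_t=\cdot\mid x)\|_1\le C\big(d(\hat\theta,\theta)+\tau^{\min(t,T-t)}\big). \tag{3}
$$

Away from the ends, averaging this posterior over the votes therefore recovers the class balance and the source accuracies. Suppose also, as in [3], that the features are independent of $Y$ given $\lambda$. Then for any $[0,1]$-valued loss on $Y_t$, the risk of every end model under $\hat P$ differs from its true risk by at most the right side of (3).

## 4 Multi-Resolution Examples

Consider $R$ resolutions with sliding windows, so that each element has one task per resolution. Let $y_t\in\{\pm1\}^R$ and $x_t\in\{-1,0,1\}^R$. Up to boundary terms, the *multi-resolution Ising model* has log-weight

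$$
H(x)+\sum_t\Big[\sum_r\big(J_r\,y^r_{t-1}y^r_t+h_r\,y_t^r+\mu_r\,x^r_ty^r_t\big)+\sum_{r<s}J_{rs}\,y_t^ry_t^s\Big].
$$

It has one source per resolution and $k=2^R$ states.

**Proposition 1.** *(a) For almost every $D$, the model $(A,D)$ is nondegenerate for every positive invertible stochastic $A$. This holds for all $k$, even when $|\Lambda|=2$.*

*(b) A multi-resolution Ising model is nondegenerate whenever all $J_r$ and $\mu_r$ are nonzero and the graph $\{rs:J_{rs}\ne0\}$ on the resolutions is connected.*

**Proposition 2.** *Consider the models of Proposition 1(b) with all $h_r=0$. If $R=1$, then $\gamma=|\tanh J_1|$. For any $R$, $\gamma\to1$ as $J_R\to+\infty$ with the other parameters fixed.*

For one resolution, the threshold is the one-step correlation of the chain $A$, whatever the accuracy of the source.

Now suppose $\rho\ge|\tanh J_1|$. If the frame layer is uncoupled, its factor of $F$ can be absorbed into $H$, and its accuracy cannot be identified. Couple it, however weakly, to a sufficiently persistent scene label. By Theorem 1, all parameters become identifiable, including the frame accuracy. Only the slowest resolution has to outlast the dependence among the sources.

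## 5 Related Work

Our model follows the Ising label models of [1, 2, 3]. Balasubramanian et al. [4] study Ising dependence among judges of a single label and show that ignoring it can cause persistent excess risk.

When emissions are conditionally independent across time, one observation stream identifies a hidden Markov model under rank or genericity conditions [5, 6, 7]. Rates are studied in [8, 9], and unknown independent additive noise is treated in [10]. Results for dynamic and regime-switching models [11, 12] allow dependence over finitely many lags. That dependence may involve the hidden state, so those results are not special cases of ours. All of them use exact conditional independencies. To our knowledge, no threshold was known for a class such as $\mathcal H(\rho,p,K)$, which imposes none.

Several of our tools are established. Filter forgetting is governed by Birkhoff contraction [13] and by the gap between the top two Lyapunov exponents [14]. Theorem 1(b) is a sharp-rate form of the fact that suitable hidden Markov measures are Gibbs measures [15], and its equality case uses quasi-multiplicativity as in [16]. Comparing two representations through their joint Zariski closure is standard in length-spectrum rigidity [17]. Lemma 1 adapts the dimension argument behind the quantum Wielandt inequality [18].

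## 6 Conclusion

For nondegenerate, time-homogeneous label models with label-free source potentials, weak supervision is possible exactly when the source interactions fade faster than the label posterior forgets. Coupled resolutions share one threshold, which a slow coarse label can raise.

We have not determined the constant in the sample-complexity exponent, and our stability constant comes from compactness and is not explicit. Sample bounds for $p\ge2$, and interactions across time that depend on the labels, remain open.

## Appendix A: Glossary

| Symbol | Meaning |
|---|---|
| $T,\ n,\ k$ | Sequence length, number of sequences, number of states |
| $\theta=(A,D)$ | Transition matrix and accuracy weights |
| $M_w,\ F$ | Product of $AD(x)$ along $w$; the function $\alpha^\top M_x\beta$ |
| $H,\ \rho,\ p$ | Source potential, its decay rate, the order of its unrestricted part |
| $m_\ell,\ \gamma$ | Worst-case forgetting over $\ell$ steps, and its rate |
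| $\Vert\cdot\Vert_\ell$ | Largest $(p+2)$-fold difference spanning distance at least $\ell$ |
| $\wedge^2g$ | Matrix of $2\times2$ minors of $g$, of norm $\sigma_1\sigma_2$ |
| form | Homogeneous polynomial in the entries of a matrix |

Primes mark a second model. Constants $c,C$ may change from line to line and do not depend on $T$ or $\ell$.

## Appendix B: Proofs and Extended Analysis

We first collect facts about matrix products. We then show that the values of one suitable rational function on these products determine the model, and that long-range differences of the vote distribution reveal such a function. The population and sampling results follow.

We use these standard facts about complex linear algebraic groups.

- Algebraic homomorphisms have closed images, and bijective ones are isomorphisms. The closure of $[\Gamma,\Gamma]$ is the commutator subgroup of the closure of $\Gamma$.
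- $\mathrm{PGL}_k$ is connected and simple, and its adjoint representation is irreducible. Its algebraic automorphisms are inner or, when $k\ge3$, inner composed with inverse transpose.
- Its algebraic representations are completely reducible. Hence every algebraic 1-cocycle with values in such a representation is a coboundary.

We also use that every minor of a matrix of indeterminates is an irreducible polynomial.

### B.1 Words of a Fixed Length

**Lemma 1.** *There is a function $N(m,e)$, nondecreasing in both arguments, with the following property. Let the matrices $g(x)\in \mathrm{GL}_m(\mathbb C)$, $x\in\Lambda$, generate a group $\Gamma$, and let $N\ge N(m,e)$. A polynomial of degree at most $e$ that vanishes on all products $g_v$ with $|v|=N$ vanishes on $[\Gamma,\Gamma]\,g(0)^N$.*

**Proof.** Put $\pi(g)=\bigoplus_{i\le e}g^{\otimes i}$ and $\pi_x=\pi(g(x))$. The polynomial is a linear functional of $\pi(g)$. Let $E_N$ be the span of the $\pi(g_v)$ with $|v|=N$. Then

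$$
E_{N+1}=\sum_x\pi_xE_N=\sum_xE_N\pi_x ,
$$

so $\dim E_N$ is nondecreasing. If $\dim E_{N+1}=\dim E_N$, then $E_{N+1}=\pi_xE_N=E_N\pi_0$ for all $x$. It follows that $E_{N+2}=\sum_x\pi_xE_N\pi_0=E_{N+1}\pi_0$, so the dimension stays constant afterwards. This happens by $N(m,e):=(\dim\pi)^2$.

For such $N$ we have $\pi_x^{\pm1}E_N=E_N\pi_0^{\pm1}$. Every element $h\in[\Gamma,\Gamma]$ is a product of generators and inverses with exponent sum zero. Hence $\pi(h)E_N=E_N$, and $\pi(h\,g(0)^N)\in E_N$. ∎

Since $\mathrm{PGL}_k$ is its own commutator subgroup, we obtain:

(★) For a nondegenerate model, a form of degree at most $e$ that vanishes on all $M_v$ of one length $N\ge N(k,e)$ is zero.

Set $L_0=N(k,2)$.

### B.2 Forgetting

The estimates up to (6) are uniform on compact sets of models. For nonempty $w$, positivity makes all entries of $M_w$ comparable. So $a^\top M_wb\asymp\|M_w\|$ for probability vectors $a,b$, and $\|M_{uv}\|\asymp\|M_u\|\|M_v\|$.

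Since $\sigma_2/\sigma_1=\|\wedge^2M_w\|/\|M_w\|^2$, we get $m_{i+j}\le Cm_im_j$. Fekete's lemma gives

$$
\gamma=\inf_\ell(Cm_\ell)^{1/\ell},\qquad m_\ell\ge c\gamma^\ell . \tag{4}
$$

By Birkhoff's theorem [13], each $M(x)$ contracts Hilbert's projective metric by the factor

$$
\tau(A)=\tanh\Big(\tfrac14\max\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}}\Big)<1 .
$$

Thus $m_\ell\le C\tau(A)^\ell$. Let $\nu_2(A)$ be an eigenvalue of second largest modulus. Taking $w=0^\ell$ gives the lower bound in

$$
0<|\det A|^{1/(k-1)}\le|\nu_2(A)|\le\gamma\le\tau(A). \tag{5}
$$

For probability vectors, $\|a-\tilde a\|\asymp\|a\wedge\tilde a\|$. The Cauchy–Binet formula gives

$$
\frac{(a_+^\top gb_+)(a_-^\top gb_-)}{(a_+^\top gb_-)(a_-^\top gb_+)}
=1+\frac{(a_+\wedge a_-)^\top(\wedge^2g)(b_+\wedge b_-)}{(a_+^\top gb_-)(a_-^\top gb_+)} . \tag{6}
$$

A second difference of $\log F$ at sites $s<t$ is the logarithm of (6). Here $g$ is the product strictly between the sites, and $a_\pm,b_\pm$ are the products on either side, including $\alpha,\beta$. This ratio is bounded above and below, because one vote changes $F$ by a bounded factor.

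**Lemma 2.** *(a) If $\theta$ is nondegenerate, then $|\Delta_{\{s,t\}}\log F|\le C\gamma(\theta)^{|t-s|}$.*

*(b) For any model $\theta$ and $\bar\gamma>\gamma(\theta)$, all $\theta'$ near $\theta$ satisfy, with common boundary vectors,*

$$
|\Delta_{\{s,t\}}(\log F-\log F')|\le C\|\theta-\theta'\|\,\bar\gamma^{|t-s|}.
$$

**Proof.** (a) The case $s=t$ is clear. For $s<t$, (6) bounds the difference by $Cm_{t-s-1}$, so it suffices to show $m_\ell\le C\gamma^\ell$.

The representation $\wedge^2$ is irreducible. So for nonzero matrices $X,X'$, the matrix of quadratic forms $X(\wedge^2g)X'$ is nonzero. By (★) and compactness,

$$
\max_{|v|=L_0}\|X(\wedge^2M_v)X'\|\ge c\|X\|\|X'\|.
$$

Taking $X=X'=\wedge^2M_w$ for a word attaining $m_\ell$ gives $m_{2\ell+L_0}\ge cm_\ell^2$. Hence $m_{2\ell}\ge c'm_\ell^2$. Iterating, $c'm_{2^i\ell}\ge(c'm_\ell)^{2^i}$, and therefore $c'm_\ell\le\gamma^\ell$.

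(b) Fix $\gamma<\tilde\gamma<\min(\bar\gamma,1)$. By (4), $Cm_{\ell}<\tilde\gamma^{\ell}$ for some $\ell$, and this strict inequality persists for nearby tuples of positive matrices. Submultiplicativity then gives $m_\ell\le C\tilde\gamma^\ell$ for all $\ell$, uniformly in a neighborhood.

Interpolate linearly between $M(x)$ and $M'(x)$. Let $\epsilon=\|\theta-\theta'\|$, and let $\partial_i$ differentiate only the factor at site $i$. For $s\le t$ we bound the difference of $\partial_i\log F$ at $\{s,t\}$ in two ways.

First, it is $O(\epsilon\tilde\gamma^{t-s})$ for every $i$. This is clear if $s=t$. Otherwise, the denominator in (6) has logarithmic derivative $O(\epsilon)$. In the numerator on the right, either the outer vectors change at relative rate $O(\epsilon)$, or one inner factor $\wedge^2M(x_i)$ is replaced by a matrix of norm $O(\epsilon)$. The remaining inner products contribute $O(\tilde\gamma^{t-s})$ relative to the denominator.

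Second, suppose $i$ lies at distance $j$ outside $[s,t]$. We have $\partial_i\log F=a^\top\dot Mb/a^\top Mb$, where $a,b$ are the normalized products on the two sides of site $i$. This is $O(\epsilon)$-Lipschitz in $a,b$. Votes in $[s,t]$ move these vectors by $O(\tilde\gamma^j)$, so the difference is $O(\epsilon\tilde\gamma^j)$.

Summing the smaller bound over $i$ gives $C\epsilon(t-s+1)\tilde\gamma^{t-s}\le C\epsilon\bar\gamma^{t-s}$. Integrating along the segment proves (b). ∎

### B.3 One Rational Function Determines the Model

Call a form *split* if it is a product of linear forms $a^\top gb$ with $a,b$ nonnegative and nonzero. A split form is positive on positive matrices.

In this subsection $\theta$ is nondegenerate, $U,V$ are coprime forms of degree $e\ge1$, $V$ is split, and $v$ ranges over all words of length $N=N(2k,2e)$. In particular, $U/V$ is not constant.

**Lemma 3.** *Let $\theta'$ be any model, and let $U',V'$ be forms of degree $e$ with $V'$ split. If $(U/V)(M_v)=(U'/V')(M'_v)$ for all $v$, then $d(\theta,\theta')=0$.*

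**Proof.** Let $\mathcal G\subseteq\mathrm{PGL}_k\times\mathrm{PGL}_k$ be the closure of the group generated by the pairs $(M(x),M'(x))$. Its first projection is onto. By Lemma 1,

$$
U(g)V'(g')=U'(g')V(g) \tag{7}
$$

holds on $[\mathcal G,\mathcal G]\,(A^N,A'^N)$.

The group $\{g:(g,1)\in\mathcal G\}$ is normal in $\mathrm{PGL}_k$. If it were everything, $[\mathcal G,\mathcal G]$ would contain $\mathrm{PGL}_k\times1$. Then (7) with $g'=A'^N$ would make $U/V$ constant. So this group is trivial, and the second projection of $\mathcal G$ is injective. It is onto by dimension. Thus $\mathcal G$ is simple, it is the graph of an automorphism, and (7) holds on all of $\mathcal G$.

Suppose the automorphism is not inner, so $k\ge3$. Then (7) is a polynomial identity after substituting $g'=G^{-1}\operatorname{cof}(g)G$ for some invertible $G$. Each factor of $V'(g')$ is, after changes of basis, a $(k-1)$-minor of $g$. It is irreducible of degree at least $2$. A linear factor of $V$ therefore divides neither $V'(g')$ nor $U$, contradicting (7).

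Hence $M'(x)=c_xG^{-1}M(x)G$ for nonzero scalars $c_x$, and

$$
D'(x)=(c_x/c_0)\,G^{-1}D(x)G .
$$

Taking traces shows $c_x/c_0>0$, and taking determinants shows $c_x=c_0$. The joint eigenspaces of the $D(x)$ are the coordinate axes. So after permuting the primed states, $G$ is diagonal and $D'=D$.

Positivity of $A$ and $A'=c_0G^{-1}AG$ gives $c_0>0$ and lets us take $G$ positive. Since $A'\mathbf 1=\mathbf 1$, the vector $G\mathbf 1$ is a positive eigenvector of $A$. By Perron–Frobenius, $G$ is scalar and $c_0=1$. ∎

**Lemma 4.** *Let $\dot\theta$ be tangent to the space of normalized models, and let $\dot U,\dot V$ be forms of degree $e$. Suppose that the derivative of $(U/V)(M_v)$ in the direction $(\dot\theta,\dot U,\dot V)$ vanishes for all $v$. Then $\dot\theta=0$, and $(\dot U,\dot V)$ is a multiple of $(U,V)$.*

**Proof.** Work over $\mathbb C[\iota]$ with $\iota^2=0$, viewing its $k\times k$ matrices as complex $2k\times2k$ matrices. Modulo scalars, the matrices $M(x)+\iota\dot M(x)$ generate a subgroup of $\mathfrak{pgl}_k\rtimes\mathrm{PGL}_k$. Its closure $\mathcal G$ projects onto $\mathrm{PGL}_k$.

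The intersection $\mathcal G\cap\mathfrak{pgl}_k$ is a Zariski-closed additive subgroup, hence a subspace. It is invariant under the adjoint action, so it is zero or everything. In both cases $\mathcal G=[\mathcal G,\mathcal G]$.

The hypothesis says that

$$
\big(\dot U(g)+dU_g(\dot g)\big)V(g)=U(g)\big(\dot V(g)+dV_g(\dot g)\big)
$$

at every $g+\iota\dot g=M_v+\iota\dot M_v$. By homogeneity and Euler's identity, this equation is preserved by invertible scalars of $\mathbb C[\iota]$. Lemma 1 extends it to $\mathcal G$.

If $\mathcal G$ contained $\mathfrak{pgl}_k$, then $\dot g$ would be arbitrary, forcing $d(U/V)=0$. So the intersection is zero, and $\mathcal G$ is the graph of an algebraic cocycle. This cocycle is a coboundary, which means that

$$
\dot M(x)=[X,M(x)]+c_xM(x)
$$

for some matrix $X$ and scalars $c_x$. Since $D(x)=M(0)^{-1}M(x)$,

$$
\dot D(x)=[X,D(x)]+(c_x-c_0)D(x).
$$

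The off-diagonal entries show that $X$ is diagonal. The constraint $\operatorname{tr}D(x)^{-1}\dot D(x)=0$ gives $c_x=c_0$, so $\dot D=0$.

The constraint $\dot A\mathbf 1=0$ reads $(I-A)X\mathbf 1+c_0\mathbf 1=0$. Multiplying by the stationary distribution of $A$ gives $c_0=0$. Then $X\mathbf 1$ is constant, so $X$ is scalar and $\dot A=0$.

Finally, $\dot UV-U\dot V$ vanishes on every $M_v$, so it is zero by (★). Coprimality gives the last claim. ∎

### B.4 Extracting a Rational Function from the Votes

Put

$$
e=2^{p+1},\qquad L_1=p\big(N(k,2\cdot4^p)+1\big),\qquad L_2=N(2k,2e),\qquad L=2L_0+L_1+L_2 .
$$

Consider a sequence of pairs $\theta,\theta'$, each with boundary vectors, a scale $\ell$ and a length $T\ge2\ell+L$, where $\ell\to\infty$. Assume that $\theta$ stays in a compact set of nondegenerate models and $\theta'$ in a compact set of models. We suppress the sequence index, pass to subsequences as needed, and mark limits by $\infty$.

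A *template* is a word of length $L_1$ with $p$ free sites, each taking one of two specified letters. Index its fillings by $\omega\in\{0,1\}^p$, with products $M_\omega$. For $p=0$ the template is empty. We evaluate $F$ and $F'$ on the sequences

$$
u_\pm\ \ w\ \ \omega\ \ v\ \ w\ \ \tilde u_\pm\ \ 0\cdots0 ,
$$

where $|u_\pm|=|\tilde u_\pm|=L_0$, $|v|=L_2$, and $w$ attains $m_\ell$ for $\theta$.

**The outer blocks.** Let $a_\pm^\top$ and $b_\pm$ be the probability vectors proportional to $\alpha^\top M_{u_\pm w}$ and $M_{w\tilde u_\pm0\cdots0}\beta$.

By (★), the vectors $\alpha^\top M_u$ with $|u|=L_0$ span $\mathbb R^k$. Their pairwise wedge products therefore span $\wedge^2\mathbb R^k$, uniformly by compactness. So we can choose $u_\pm$ with $\|a_+\wedge a_-\|\ge cm_\ell$. The same argument chooses $\tilde u_\pm$. By (4),

$$
\delta:=\|a_+\wedge a_-\|\,\|b_+\wedge b_-\|\ \ge\ c\,\gamma(\theta)^{2\ell}. \tag{8}
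$$

Define the primed quantities using the same words. By Birkhoff contraction, $a_+-a_-$ and $b_+-b_-$ tend to zero in both models. In particular $\delta,\delta'\to0$.

**The rational function.** The cross ratio (6) equals $1+\delta W(g)/B(g)$, where

$$
B(g)=(a_+^\top gb_-)(a_-^\top gb_+),\qquad W(g)=\xi^\top(\wedge^2g)\eta ,
$$

and $\xi,\eta$ are unit decomposable bivectors. If $\delta'=0$, choose $\xi',\eta'$ arbitrarily among these. Put $B_\omega(g)=B(M_\omega g)$ and $W_\omega(g)=W(M_\omega g)$. Expanding gives

$$
Q:=\prod_\omega\Big(1+\delta\frac{W_\omega}{B_\omega}\Big)^{(-1)^{|\omega|}}=1+\delta\,\frac UV,
\qquad
V=\prod_{|\omega|\text{ even}}B_\omega\prod_{|\omega|\text{ odd}}(B_\omega+\delta W_\omega).
$$

Here $U$ is a form of degree $e$, polynomial in $\delta$ and the $B_\omega,W_\omega$. Along a subsequence the coefficients converge, with

$$
V_\infty(g)=\prod_\omega(a^\top M_\omega gb)^2,\qquad
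\frac{U_\infty}{V_\infty}(g)=\sum_\omega(-1)^{|\omega|}\frac{W(M_\omega g)}{(a^\top M_\omega gb)^2}. \tag{9}
$$

All quantities on the right of (9) are limits, with $a=\lim a_\pm$ and $b=\lim b_\pm$. The same holds with primes. Both $V_\infty$ and $V'_\infty$ are split.

The number $\log Q(M_v)$ is the mixed difference of $\log F$ in the two outer blocks and the $p$ free sites. Changing the outer blocks one letter at a time writes it as at most $L_0^2$ differences. Each involves $p+2$ sites and spans distance at least $2\ell$. Since $Q(M_v)$ and $Q'(M'_v)$ tend to $1$,

$$
\Big|\delta\,\frac UV(M_v)-\delta'\,\frac{U'}{V'}(M'_v)\Big|\le C\,\|\log F-\log F'\|_{2\ell}. \tag{10}
$$

**The template.** The outer blocks do not depend on the template. We may therefore choose the template after passing to the limit $(\theta_\infty,a)$. We claim it can be chosen so that $U_\infty,V_\infty$ are coprime.

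It suffices to make the $2^p$ vectors $a^\top M_\omega$ pairwise nonproportional. The terms of (9) then have poles on distinct hyperplanes. Each pole is exactly double, because $W(M_\omega g)$ is a $2\times2$ minor after changes of basis and is irreducible.

Fix a letter $x_*$ with $D(x_*)$ nonscalar. Suppose we have built pairwise nonproportional vectors $a_i^\top$, at most $2^{p}$ of them. For each pair $i,j$, the wedge product

$$
(a_i^\top gAD(x_*))\wedge(a_j^\top gA)
$$

is not identically zero in $g$. For $i=j$ this holds because $D(x_*)$ is nonscalar. For $i\ne j$ it holds because $a_i^\top g$ and $a_j^\top g$ can be prescribed freely.

Choose one nonzero coordinate for each pair and multiply them. The result is a nonzero form of degree at most $2\cdot4^p$. By (★), it is nonzero at some word of length $N(k,2\cdot4^p)$. Append that word, followed by a free site with letters $0,x_*$. This doubles the number of vectors. They remain pairwise nonproportional, by our choice when the last letters differ and by invertibility when they agree. After $p$ rounds the claim follows.

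### B.5 Population-Level Results

**Proof of Theorem 1.** (a) Suppose the models are confusable at infinitely many lengths. Apply B.4 with $\theta,\theta'$ fixed. At these lengths $\log F-\log F'$ equals $H'-H$ plus a constant. By (2), the right side of (10) is $O(\rho^{2\ell})$, which is $o(\delta)$ by (8). Hence, for each $v$,

$$
\frac{\delta'}{\delta}\,U'(M'_v)\ \longrightarrow\ V'_\infty(M'_v)\,\frac{U_\infty}{V_\infty}(M_v).
$$

The matrices $M'_v$ are fixed and finite in number. The vectors of values that forms of degree $e$ take on them make up a linear subspace, which is closed. So the limit equals $U^*(M'_v)$ for a single form $U^*$. Lemma 3, applied to $U_\infty/V_\infty$ and $U^*/V'_\infty$, gives $d(\theta,\theta')=0$, a contradiction.

(b) Take $H=0$ and $H'=\log F-\log F'$. The vote distributions agree. By Lemma 2(a), $H'\in\mathcal H(\rho,0,K)$ for a $K$ independent of $T$.

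For the last claim, choose $D'$ as in Proposition 1(a), and choose $A'$ invertible and close to the uniform stochastic matrix. Then $\gamma(\theta')\le\tau(A')\le\rho$ by (5). ∎

The quantitative upper bounds rest on the following inequality.

**Lemma 5.** *Let $\Theta$ be a compact set of nondegenerate models. There are $C,\ell_0$, depending only on $\Theta$ and $p$, such that*

$$
d(\theta,\theta')\le C\,\gamma(\theta)^{-2\ell}\,\|\log F-\log F'\|_{2\ell}
$$

*for all $\theta,\theta'\in\Theta$, all boundary vectors, all $\ell\ge\ell_0$ and all $T\ge2\ell+L$.*

**Proof.** Otherwise there is a sequence as in B.4 with $d=d(\theta,\theta')>0$ and

$$
\gamma(\theta)^{-2\ell}\|\log F-\log F'\|_{2\ell}=o(d).
$$

By (8), the right side of (10) is $o(d\max(\delta,\delta'))$. This statement is symmetric in the two models, so we may assume $\delta\ge\delta'$. Choose the template for the unprimed limit, and replace $U'$ by $(\delta'/\delta)U'$. Along a subsequence all forms converge, and

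$$
\frac UV(M_v)-\frac{U'}{V'}(M'_v)=o(d)\qquad\text{for all }v. \tag{11}
$$

Since $d$ is bounded, Lemma 3 applies to the limits. After one fixed permutation of the primed states, $\theta_\infty=\theta'_\infty$. By (★), $U_\infty V'_\infty=U'_\infty V_\infty$. Coprimality shows that $(U'_\infty,V'_\infty)$ is a nonzero multiple of $(U_\infty,V_\infty)$.

Rescale each pair $(U',V')$ so that $(U'-U,V'-V)$ is orthogonal to $(U_\infty,V_\infty)$. This does not affect (11), and now the triples $\zeta=(\theta,U,V)$ and $\zeta'=(\theta',U',V')$ have the same limit. Moreover $\|\zeta'-\zeta\|\ge d$.

Let $(\dot\theta,\dot U,\dot V)$ be a limit point of $(\zeta'-\zeta)/\|\zeta'-\zeta\|$. Each map $\zeta\mapsto(U/V)(M_v)$ is smooth near the common limit, because $V_\infty$ is split. By (11), its derivative in this direction vanishes. Lemma 4 and orthogonality then make this unit vector zero, a contradiction. ∎

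**Proof of Theorem 2.** For (a), apply Lemma 5 and (2) with $\ell=\lfloor(T-L)/2\rfloor$.

For (b), match the states and take $H=0$, $H'=\log F-\log F'$. Lemma 2(b) gives

$$
|\Delta_{\{s,t\}}H'|\le Cc\,(\rho/\bar\gamma)^T\bar\gamma^{|t-s|}\le K\rho^{|t-s|}
$$

when $c$ is small. ∎

### B.6 Sampling-Level Results

**Proof of Theorem 3(a).** Here $C$ depends only on $\Theta$ and $K$. By (5), $\rho$ is bounded away from $1$ and $\gamma_*$ is positive. Assume $T\ge2m$.

Write a sequence as $w\,0^m z$ with $|w|=m$. Summing the two-site bounds across the gap gives

$$
H(w0^mz)=H(w0^{T-m})+H(0^{2m}z)-H(0^T)+O(\rho^m).
$$

Summing over $z$, the log-probability of the prefix $w0^m$ is

$$
f(w)=H(w0^{T-m})+\log\tilde F(w)+\text{const}+O(\rho^m),
$$

where $\tilde F(w)=\alpha^\top M_w\tilde\beta$ and $\tilde\beta\propto A^m\sum_ze^{H(0^{2m}z)}M_z\beta$. Hence $\|f-\log\tilde F\|_{2\ell}\le C\rho^{2\ell}$.

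One vote changes the probability of a sequence by a bounded factor. So each such prefix has probability at least $e^{-Cm}$. If $n\ge e^{Cm}\rho^{-4\ell}$, the multiplicative Chernoff bound and a union bound give $\max_w|\hat f(w)-f(w)|\le\rho^{2\ell}$ with probability at least $0.99$.

On $\Lambda^m$, $\log F$ is $Cm$-Lipschitz in $(\theta,\alpha,\beta)$. Some net point therefore has objective at most $C\rho^{2\ell}$. By the triangle inequality, the minimizer satisfies $\|\log\hat F-\log\tilde F\|_{2\ell}\le C\rho^{2\ell}$. Lemma 5 yields

$$
d(\hat\theta,\theta)\le C(\rho/\gamma_*)^{2\ell}.
$$

Put $\kappa=\log(\gamma_*/\rho)$, and take the least $\ell\ge\ell_0$ making this at most $\epsilon$. Then $2\ell\le\kappa^{-1}\log(1/\epsilon)+C'$, and

$$
e^{Cm}\rho^{-4\ell}=e^{Cm}\gamma_*^{-4\ell}e^{4\ell\kappa}\le C'\epsilon^{-2-C/\kappa}.
$$

The net has at most $(m\rho^{-2\ell})^{C}$ points, and each objective costs $e^{Cm}$ operations. Both quantities are polynomial in $n$. ∎

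**Proof of Theorem 3(b).** Match the states, use uniform boundary vectors, and fix $\gamma<\bar\gamma<1$. Let $P$ be the vote distribution of $\theta$ with $H=0$. Put $u=\log F-\log F'$.

Let $x_{[s,t]}$ agree with $x$ on $[s,t]$ and equal $0$ elsewhere. Define $u_{tt}(x)=u(x_{[t,t]})-u(0^T)$ and, for $s<t$,

$$
u_{st}(x)=u(x_{[s,t]})-u(x_{[s+1,t]})-u(x_{[s,t-1]})+u(x_{[s+1,t-1]}).
$$

Telescoping gives $u=u(0^T)+\sum_{s\le t}u_{st}$. Each $u_{st}$ depends only on the votes in $[s,t]$, and Lemma 2(b) gives $|u_{st}|\le C\epsilon\bar\gamma^{t-s}$.

Let $\ell$ be the largest integer with $4C\epsilon(\bar\gamma/\rho)^\ell\le K(1-\rho)^2$. It is positive for small $\epsilon$. Set $H'=\sum_{t-s\le\ell}u_{st}$. For $i\le j$,

$$
|\Delta_{\{i,j\}}H'|\le4C\epsilon(\bar\gamma/\rho)^\ell\sum_{s\le i,\ t\ge j}\rho^{t-s}\le K\rho^{j-i}.
$$

So $H'\in\mathcal H(\rho,0,K)$. The vote distribution of $(\theta',H')$ is $P'\propto Pe^{-\chi}$, where $\chi=\sum_{t-s>\ell}u_{st}$. One vote changes $\chi$ by at most $b=C\ell\epsilon\bar\gamma^\ell$.

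With $H=0$, the pairs $(Y_t,\lambda_t)$ form a Markov chain whose transition probabilities are bounded below. Two continuations from different pasts can be coupled to merge within a geometric time. Hence the Doob martingale of $\chi$ has increments at most $Cb$. Hoeffding's lemma, applied to each increment, gives

$$
\mathrm{KL}(P\,\|\,P')=\log\mathbb E_P\,e^{-(\chi-\mathbb E_P\chi)}\le CT\ell^2\epsilon^2\bar\gamma^{2\ell}.
$$

We have $\ell=\log(1/\epsilon)/\log(\bar\gamma/\rho)+O(1)$. If $\bar\gamma$ is close enough to $\gamma$, the right side is at most $CT\epsilon^q$.

When $nT\le c\epsilon^{-q}$ with $c$ small, Pinsker's inequality bounds the total variation distance between the two samples by $1/4$. The events that an estimate is within distance less than $\epsilon/2$ of $\theta$ and of $\theta'$ are disjoint. They cannot both have probability at least $2/3$ under their respective distributions. ∎

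**Proof of (3).** Let $e_t$ be the Hilbert distance between the true and estimated forward vectors $\alpha^\top M_{x_1\cdots x_t}$. Then $e_1\le C$ and $e_t\le\tau e_{t-1}+Cd(\hat\theta,\theta)$, where $\tau=\max_\Theta\tau(A)$. The same recursion holds for the backward vectors. The posterior of $Y_t$ is the normalized entrywise product of the two, which gives (3) for $t<T$. The case $t=T$ is trivial. ∎

### B.7 The Examples

Let $\mathcal G\subseteq\mathrm{GL}_k(\mathbb C)$ be the closure of the group generated by the scalars and the $M(x)$, and let $\mathfrak g$ be its Lie algebra. The group contains $A$ and every $D(x)$. Density is equivalent to $\mathfrak g=\mathfrak{gl}_k$.

**Proof of Proposition 1.** (a) Fix $x\ne0$. For almost every $D$, the numbers $\log(D(x)_{ii}/D(x)_{11})$, $i\ge2$, are linearly independent over $\mathbb Q$. Then the states have distinct weights, and $\mathcal G$ contains all invertible diagonal matrices.

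Invariance under conjugation by these matrices implies that $\mathfrak g$ contains the matrix unit $E_{ij}$ whenever one of its elements has a nonzero $(i,j)$ entry. The $(i,j)$ entry of $AE_{ll}A^{-1}\in\mathfrak g$ is $A_{il}(A^{-1})_{lj}$, which is nonzero for some $l$.

(b) The states have distinct weights because every $\mu_r\ne0$. Normalization does not affect density, so we use unnormalized matrices. Let $\mathsf X_r,\mathsf Z_r$ be the Pauli matrices on factor $r$ of $(\mathbb C^2)^{\otimes R}$. Then

$$
D(x)=e^{\sum_r\mu_rx^r\mathsf Z_r},\qquad A=\Big(\prod_rB_r\Big)e^{\Psi},
$$

where

$$
B_r=e^{J_r}I+e^{-J_r}\mathsf X_r,\qquad \Psi=\sum_rh_r\mathsf Z_r+\sum_{r<s}J_{rs}\mathsf Z_r\mathsf Z_s .
$$

Each $B_r$ is invertible because $J_r\neq0$.

An algebraic group containing a positive diagonal matrix contains all its real powers, since an exponential sum with real exponents that vanishes on $\mathbb Z$ vanishes identically. So $\mathsf Z_r\in\mathfrak g$. Also $A\mathsf Z_rA^{-1}=B_r\mathsf Z_rB_r^{-1}\in\mathfrak g$, and both off-diagonal entries of this matrix on factor $r$ are nonzero. Hence $\mathfrak g$ contains $\mathfrak{sl}_2$ on every factor.

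It follows that $B_r\in\mathcal G$, then $e^\Psi\in\mathcal G$, and then $\Psi\in\mathfrak g$. For $r\neq s$,

$$
[\mathsf X_s,[\mathsf X_r,\Psi]]=J_{rs}[\mathsf X_r,\mathsf Z_r][\mathsf X_s,\mathsf Z_s].
$$

Once $\mathfrak g$ contains one Pauli string, commutators with single-factor matrices give all strings with the same support. So $\mathfrak g$ contains $\mathfrak{sl}_4$ on each coupled pair, and $\mathcal G$ contains the swap of that pair. By connectivity it contains all permutations of the factors, so $\mathfrak g$ contains all strings supported on two factors. Commutators with these enlarge any nonempty support by one factor. Thus $\mathfrak g$ contains every Pauli string and equals $\mathfrak{gl}_k$. ∎

**Proof of Proposition 2.** For $R=1$, both $|\nu_2(A)|$ and $\tau(A)$ equal $|\tanh J_1|$, so (5) applies.

In general, $e^{-J_R}B_R\to I$ as $J_R\to+\infty$. The unnormalized matrix $e^{-J_R}A$ therefore converges to a matrix with two positive diagonal blocks, indexed by $y^R$. Flipping all labels exchanges these blocks, so they have the same Perron eigenvalue. By continuity of eigenvalues, the normalized matrix has $|\nu_2(A)|\to1$. Then (5) gives $\gamma\to1$. ∎
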